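# The asymptotic capacity of wide multi-layer ReLU networks and the limits of their consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider fully connected ReLU networks in a fixed input dimension $d\ge2$, with $L\ge2$ hidden layers of width $H\to\infty$. The depth is fixed or satisfies $\ln L=o(\ln H)$. We prove that the VC dimension is $(1+o(1))\binom L2H^2\log_2H$, and use the construction to determine how much noise least squares can fit. Suppose that the $n$ errors are i.i.d., centered, and of finite variance $\sigma^2>0$, and that $\binom L2H^2\ln H/n\to R$. On every design, the training error is asymptotically at least $D(R)$, where $D$ is the distortion-rate function of the errors. If the weight bound is infinite or superpolynomial in $H$, this value is attained on a suitable planar design, and also on uniform random designs when $L\to\infty$. In both cases the squared in-sample estimation error tends to $\sigma^2-D(R)$. Once the weight bound exceeds a fixed power of $H$, the estimator with $W$ parameters is consistent on all designs if and only if $WL\ln W=o(n)$.

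Keywords: Consistency, VC Dimension, Sieve Estimators, Rate-Distortion Theory, Rectified Linear Unit

## 1 Introduction

Fallahgoul, Franstianto, and Loeper (2019), henceforth FFL, prove that least squares over multi-layer ReLU networks is consistent in the empirical norm. They allow any fixed design and any i.i.d. errors with finite variance. For networks with $W$ parameters, $L$ hidden layers and weight bound $M$, their condition amounts to
$$(M^*)^2\,W\ln(WM^L)=o(n),$$
where $M^*$ bounds the output. Clipping the output makes $M^*$ a constant. We ask how far this condition can be relaxed, and what the estimator does once consistency is lost.

Both answers depend on how much information a network can store, which earlier work determines up to constant or logarithmic factors. Maass (1994) and Sakurai (1993) construct threshold networks of growing input dimension with VC dimension of order $W\ln W$. Bartlett, Maiorov, and Meir (1998) obtain lower bounds for deep networks by bit extraction. Bartlett, Harvey, Liaw, and Mehrabian (2019) prove the upper bound $O(WL\ln W)$ and, for sufficiently large depth, exhibit ReLU networks attaining $\Omega(WL\ln(W/L))$. Related constructions are due to Shen, Yang, and Zhang (2022) and Vardi, Yehudai, and Shamir (2022). Ou and Bölcskei (2024) determine the metric entropy up to constants when width and depth are at least 60.

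On the statistical side, Hagiwara (2002) and Fukumizu (2003) show that redundant hidden nodes overfit more than parameters in regular models. Fan, Gu, and Zhou (2024) bound the error of deep least squares from below, up to logarithms. To our knowledge, neither the leading constant of the VC dimension nor the limiting error was known for the networks studied here.

We obtain three results for $L\ge2$ hidden layers of common width $H\to\infty$, with $\ln L=o(\ln H)$ and fixed $d\ge2$.

First, the VC dimension is asymptotic to $\frac14WL\log_2W$. The counting argument of Bartlett, Harvey, Liaw, and Mehrabian (2019) therefore loses nothing to first order, even for two hidden layers in the plane.

Second, on a suitable design and with large enough weights, the network acts as an optimal lossy code for the errors. Shannon's distortion-rate function then gives the exact limits of the training and estimation errors.

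Third, $WL\ln W=o(n)$ suffices for consistency, however fast the weight bound grows. The condition is necessary for consistency on all designs once the weight bound exceeds a fixed power of $H$.

The new ingredient is the storage construction. Bit extraction can read one digit of about $\log_2H$ bits from a weight in each *later* layer. This accounts for at most $\binom{L-1}2H^2\log_2H$ bits, and for none when $L=2$. We store one more digit per weight in the *order* in which the nodes of its own layer become active. Each node carries a short word, an idea going back to the threshold constructions above. The difficulty is to read this order linearly while spending only one node per word. We make the activation thresholds equally spaced, so that their total contribution is a known quadratic. The words receive geometrically increasing weights, so that the latest word dominates, and a small group of nodes periodically cancels the accumulated sum.

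Section 2 defines the networks and Section 3 the regression problem. Section 4 states the results, and Section 5 lists what remains open. The proofs are in Appendix A.

## 2 ReLU feed-forward network

Write $z_+=\max(z,0)$. A network with $L$ hidden layers of width $H$ starts from $h_{0,k}(\boldsymbol x)=x_k$, $k\le d$, and computes
$$h_{u,j}(\boldsymbol x)=\Big(\gamma_{u,j,0}+\sum_{k\ge1}\gamma_{u,j,k}h_{u-1,k}(\boldsymbol x)\Big)_+,\qquad 1\le u\le L,\quad 1\le j\le H.$$
We call the expression in parentheses the *input* of the node. The output of the network is an affine function of layer $L$.

Let $\mathcal F(H,L,M)$ be the class of these functions on $[0,1]^d$ for which $\sum_{k\ge0}|\gamma_{u,j,k}|\le M$ at every node, including the output node. We allow $M=\infty$. The number of parameters is
$$W=H(d+1)+(L-1)H(H+1)+H+1 .$$
Our measure of size is
$$\mathcal C=\mathcal C(H,L):=\binom L2H^2\ln H .$$

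**Notation:** For a vector $v\in\mathbb R^n$, $\rho_n(v)^2=n^{-1}\sum_iv_i^2$. Inside $\rho_n$, a function is identified with its values at the design points. The VC dimension of a class is that of its sets $\{f>0\}$.

## 3 The setting

The following assumption is in force throughout.

**Assumption 3.1.** *The dimension $d\ge2$ is fixed, $H\to\infty$, $L\ge2$, and $\ln L=o(\ln H)$.*

It covers every fixed depth $L\ge2$, as well as the logarithmic depth and polynomial width in Section 4.4 of FFL. It implies $\mathcal C\sim\frac14WL\ln W$.

The observations are
$$y_i=f_0(\boldsymbol x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where $f_0$ is continuous on $[0,1]^d$. The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. The design is deterministic unless stated otherwise, and repeated points are allowed.

Let $H,L,M$ depend on $n$, with $M\to\infty$ or $M=\infty$. Put $\mathcal F_n=\mathcal F(H,L,M)$ and $\mathbb Q_n(f)=\rho_n(y-f)^2$. An *approximate sieve estimator* is any $\hat f_n\in\mathcal F_n$ with
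$$\mathbb Q_n(\hat f_n)\le\inf_{f\in\mathcal F_n}\mathbb Q_n(f)+o_{\mathbb P}(1).$$
Its *clipped* version is defined in the same way, after truncating every $f$ to a fixed interval whose interior contains the range of $f_0$.

The distortion-rate function of a square-integrable variable $\xi$ is
$$D_\xi(R)=\inf\{\mathbb E(\xi-\zeta)^2: I(\xi;\zeta)\le R\},$$
where the infimum is over joint laws and $I$ is mutual information in nats. Write $D=D_{\epsilon_1}$. This function is convex and nonincreasing, with $D(0)=\sigma^2$ and $D(R)\to D(\infty)=0$. Also $D(R)<\sigma^2$ for $R>0$, as one sees by revealing the sign of $\epsilon_1$ with small probability. For Gaussian errors, $D(R)=\sigma^2e^{-2R}$.

We use both directions of Shannon's theorem.

**Remark 3.1 (Source Coding).**

*(a) (Random coding; Gallager (1968), Sections 9.3 and 9.6.) Let $0<R_0<R_1<\infty$ and $\delta>0$. There is a law $\Pi$ on $\mathbb R$ with the following property for all large $\nu$. If $\mathcal B$ consists of the zero vector and at least $e^{\nu R_1}$ independent draws from $\Pi^{\otimes\nu}$, then $\mathbb E\min_{c\in\mathcal B}\rho_\nu(\epsilon-c)^2\le D(R_0)+\delta$.*

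*(b) (Strong converse; Csiszár and Körner (2011), Chapter 7.) Let the $\xi_i$ be i.i.d. in a finite set $\mathcal A\subset\mathbb R$. If $\mathcal S_n\subset\mathcal A^n$ is nonrandom and $\ln|\mathcal S_n|\le n(R+o(1))$, then $\min_{c\in\mathcal S_n}\rho_n(\xi-c)^2\ge D_{\xi_1}(R)-o_{\mathbb P}(1)$.*

## 4 Main results

### 4.1 Capacity

**Theorem 4.1.1 (Capacity).** *Under Assumption 3.1,*
$$\operatorname{VCdim}\mathcal F(H,L,\infty)=(1+o(1))\binom L2H^2\log_2H=\Big(\frac14+o(1)\Big)WL\log_2W .$$
*The same holds for the pseudodimension.*

The restriction $d\ge2$ cannot be dropped. When $d=1$ and $L=2$, a network has at most $(H+1)^2$ linear pieces, so the VC dimension is $O(H^2)$.

The upper bound rests on a version of Warren's theorem.

**Remark 4.1.1.** (Theorem 8.3 in Anthony and Bartlett (2009).) *If $p_1,\dots,p_N$ are polynomials of degree at most $k\ge1$ in $V\le N$ real variables, the vector $(\mathbb 1\{p_i>0\})_{i\le N}$ takes at most $2(2eNk/V)^V$ values.*

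**Lemma 4.1.1 (Counting).** *Fix $k\ge1$. For any $n$ points $\boldsymbol x_i$ and any thresholds $\theta_{ij}$, $j\le k$, the number of arrays $(\mathbb 1\{f(\boldsymbol x_i)>\theta_{ij}\})_{i,j}$ with $f\in\mathcal F(H,L,\infty)$ is at most $\exp\{\mathcal C+o(\mathcal C+n)\}$. The bound is uniform in the points and thresholds.*

This is the argument of Bartlett, Harvey, Liaw, and Mehrabian (2019) with the constant retained. The next lemma shows that it is attained, for any fixed codebook.

**Lemma 4.1.2 (Storage).** *Fix a set $\mathcal B\subset\mathbb R^b$ with $2\le q<\infty$ elements, and fix $0<\delta\le1/10$. There is $A=A(\mathcal B,\delta)$ such that the following holds for large $H$. There are distinct points $\boldsymbol x_{k,i}\in[0,1]^2\times\{0\}^{d-2}$, $k\le N$, $i\le b$, with*
$$N\ln q\ge(1-5\delta)\,\mathcal C,$$
*such that for every $c_1,\dots,c_N\in\mathcal B$ some $f\in\mathcal F(H,L,H^A)$ satisfies $|f(\boldsymbol x_{k,i})-(c_k)_i|\le2\delta$ for all $k,i$.*

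### 4.2 Limiting error

**Theorem 4.2.1 (Limiting Error).** *In the setting of Section 3, suppose that $\mathcal C/n\to R\in[0,\infty]$.*

*(i) For every sequence of designs,*
$$\mathbb Q_n(\hat f_n)\ge D(R)-o_{\mathbb P}(1),\qquad \rho_n(\hat f_n-f_0)^2\le4\big(\sigma^2-D(R)\big)+o_{\mathbb P}(1).$$
*These bounds also hold for the clipped estimator.*

*(ii) If $\ln M/\ln H\to\infty$, there is a sequence of planar designs, not depending on $f_0$, on which*
$$\operatorname*{plim}_{n\to\infty}\mathbb Q_n(\hat f_n)=D(R),\qquad \operatorname*{plim}_{n\to\infty}\rho_n(\hat f_n-f_0)^2=\sigma^2-D(R).\tag{4.1}$$

*(iii) Suppose that $\ln M/\ln H\to\infty$, that $L\ge7$, and that the design is i.i.d. uniform on $[0,1]^d$, independently of the errors. Then*
$$\mathbb Q_n(\hat f_n)\le D(R')+o_{\mathbb P}(1),\qquad R':=\liminf_n\ \mathcal C(H,L-5)/n .$$
*If in addition $L\to\infty$, then (4.1) holds.*

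For example, take Gaussian errors and suppose that $WL\ln W/n\to\alpha$. Then (4.1) says that the squared estimation error tends to $\sigma^2(1-e^{-\alpha/2})$.

### 4.3 Consistency

**Theorem 4.3.1 (Consistency).** *In the setting of Section 3, the following hold for both the unclipped and the clipped estimator.*

*(i) If $WL\ln W=o(n)$, then $\rho_n(\hat f_n-f_0)\to0$ in probability for every sequence of designs.*

*(ii) There is an absolute constant $A_0$ with the following property. If $M\ge H^{A_0}$ and $WL\ln W\ne o(n)$, then on some sequence of designs every approximate sieve estimator is inconsistent in $\rho_n$, for every $f_0$.*

Part (i) removes the factor $(M^*)^2$ and all dependence on $M$ from the growth condition in Theorem 4.2.1 of FFL. For clipped networks with $M=H^{A_0}$, their condition is equivalent to $WL\ln W=o(n)$. Part (ii) shows that it then cannot be weakened, not even by removing the logarithm.

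## 5 Summary and future research

Under Assumption 3.1, a weight entering hidden layer $l\ge2$ contributes $(L-l+1)\log_2H$ bits to the capacity, to first order. The total determines the smallest limiting training error over designs and the boundary of consistency.

At fixed depth, the exact limit (4.1) is proved only for the designs that we construct. For uniform random designs and fixed $L\ge7$, our bounds leave the effective constant between $\binom{L-5}2$ and $\binom L2$. We also do not determine the capacity under a prescribed polynomial weight bound. Finally, the lower bounds on the estimation error concern approximate global minimizers, and we make no claim that gradient methods find them.

## A Proofs

**Proof of Lemma 4.1.1.** Since $W=o(\mathcal C)$, we may repeat points and assume $n\ge W$. Let $V_u=H(d+1)+(u-1)H(H+1)$ be the number of parameters in the first $u$ hidden layers.

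Fix which nodes in layers $1,\dots,u-1$ are active at each design point. The $nH$ inputs of layer $u$ are then fixed polynomials of degree at most $u$ in $V_u$ variables. Apply Remark 4.1.1 successively to the hidden layers and to the output. The logarithm of the number of arrays is at most
$$(L+1)\ln2+\sum_{u=1}^LV_u\ln\frac{2enHu}{V_u}+W\ln\frac{2enk(L+1)}W .$$

In each term use $\ln n\le\ln\mathcal C+n/\mathcal C$. For $u\ge2$ we have $V_u\ge uH^2/2$, so the corresponding logarithm is at most
$$\ln(4en/H)\le(1+o(1))\ln H+n/\mathcal C .$$
Since $\sum_{u\ge2}V_u\sim\binom L2H^2$, these terms total at most $(1+o(1))(\mathcal C+n/\ln H)$. The term $u=1$ is $O(H\ln H+Hn/\mathcal C)$. The output term is at most $W(o(\ln H)+n/\mathcal C)$, and $W\ln H=O(\mathcal C)$. The last two contributions, and $(L+1)\ln 2$, are thus $o(\mathcal C+n)$. □

**Proof of Lemma 4.1.2.** A quantity is called *polynomial* if its absolute value is at most a power of $H$ depending only on $\mathcal B$ and $\delta$. In this proof, $e$ is an integer index.

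*Step 1: queries.* Let $\beta\ge1$ bound the absolute entries of the vectors in $\mathcal B$. Fix an integer $\lambda\ge1+\beta/\delta$, and set
$$m=\lfloor(1-\delta)\log_qH\rfloor,\qquad P=q^m\le H^{1-\delta},\qquad K=\lceil4mb/\delta\rceil,\qquad \Omega=8H\beta\lambda^K,$$
$$E=\lfloor(1-2\delta)H/K\rfloor,\qquad E'=\lfloor(1-\delta)H/K\rfloor,\qquad J=KE',\qquad \Gamma=\lfloor H^{\delta/2}\rfloor .$$
As $K$ has order $\ln H$, the number $\Omega$ is polynomial. A *word* is an element of $\mathcal B^m\subset\mathbb R^{mb}$. Number the words from $0$ to $P-1$.

A *query* is an integer tuple $(l,r,a,e,s,i)$ with
$$2\le l\le L,\quad0\le r\le L-l,\quad1\le a\le J,\quad0\le e<E,\quad1\le s\le K,\quad1\le i\le mb .$$
Its *position* is $t=Ke+s$, its *group* is $g=\lfloor e/\Gamma\rfloor$, and its *type* is $(l,r,s,i)$. There are $T=\binom L2Kmb=H^{o(1)}$ types. Let $\kappa\in\{0,\dots,T-1\}$ be the lexicographic rank of the type.

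We must store an arbitrary word $c(l,r,a,t)$ for each $(l,r,a,t)$, and the query asks for its $i$th coordinate. This stores $N=\binom L2JKEm$ elements of $\mathcal B$. For large $H$,
$$N\ln q\ge(1-o(1))(1-\delta)^2(1-2\delta)\,\mathcal C\ge(1-5\delta)\,\mathcal C .$$

Represent the query by the integer point
$$p_1=a-J(l-2),\qquad p_2=H^2\lambda^s+E\kappa+e .$$
Since $ET=o(H^2)$, these points are distinct, and $p_2=(1+o(1))H^2\lambda^s$ uniformly. They do not depend on the stored words. In Steps 2–6 we build a network $F$ on $\mathbb R^2$ such that, at every query,
$$\big|\lambda^{-s}F(p_1,p_2)-c(l,r,a,t)_i\big|\le\delta .\tag{A.1}$$

*Step 2: control signals.* A *control signal* is a function of the query of the form
$$\alpha(l)\,a+\alpha'(\kappa,g)\,e+\alpha''(\kappa,g)$$
with polynomial coefficients. In particular, it can be prescribed separately for each $l$.

The values of $p_1$ split into $L-1$ runs of consecutive integers, one for each $l$. Those of $p_2$ split into $T\lceil E/\Gamma\rceil=o(H)$ runs, one for each $(\kappa,g)$. For $k=1,2$ and each endpoint $w$ of a run of $p_k$, put the node $(p_k-w)_+$ in the first layer. Copy these nonnegative values to all later layers.

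A control signal is a function of $p_1$ plus a function of $p_2$, each affine on every run. By linear interpolation it is an affine combination of the nodes just defined, with polynomial coefficients. Hence every node in layers $2,\dots,L$ can receive its own control signal.

*Step 3: assigning nodes to positions.* Each layer has $J$ *memory nodes*. Give node $j$ a *phase* $s_j\in\{1,\dots,K\}$, with $E'$ nodes of each phase. We claim that there are words $v_j(g)$ and, for each $(l,a)$, an injection $t\mapsto j(t)$ from positions to memory nodes such that
$$s_{j(t)}=s,\qquad v_{j(t)}(\lfloor e/\Gamma\rfloor)=c(l,0,a,t)\qquad\text{for }t=Ke+s.\tag{A.2}$$

Choose all $v_j(g)$ independently and uniformly. For fixed $(l,a,s)$, assign nodes greedily, one group at a time. Before group $g$, at least $E'-E$ nodes of phase $s$ are unused. The set of these nodes depends only on the words drawn for earlier groups. For a given word, the number of unused nodes with $v_j(g)$ equal to that word is therefore conditionally binomial, with mean at least
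$$(E'-E)/P\ge H^{\delta-o(1)}\ge2\Gamma .$$
By Chernoff's inequality, it is less than $\Gamma$ with probability at most $\exp(-\Gamma/4)$. The group requires at most $\Gamma$ nodes of phase $s$. A union bound over the polynomially many choices of $(l,a,s,g)$ and of the word proves the claim.

*Step 4: reading the memory.* We arrange that, at every query,
$$\text{memory node $j$ of layer $u$ equals }\begin{cases}(a-j+1)_+&\text{if }u=l-1,\\0&\text{if }u\notin\{l-1,l\}.\end{cases}\tag{A.3}$$
In the first layer, take $(p_1-j+1)_+$. This satisfies (A.3), because $p_1=a$ for $l=2$ and $p_1\le0$ for $l>2$.

Suppose (A.3) holds in layer $u-1$. Any function $\phi$ on $\{1,\dots,J\}$, extended by $\phi(0)=\phi(-1)=0$, satisfies
$$\phi(a)=\sum_{j=1}^J\big(\phi(j)-2\phi(j-1)+\phi(j-2)\big)(a-j+1)_+ .$$
Thus, on queries with $l=u$, a node of layer $u$ can have as its input any polynomially bounded function of $a$ plus any control signal. On other queries it can be switched off by a sufficiently negative control signal. A signal of polynomial size suffices, because all memory nodes will take values in $[0,2\Omega H]$.

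Every node defined in this step is switched off when $l\ne u$, with one exception. When $l=u+1$, memory node $j$ receives the control signal $a-j+1$. The memory nodes of layer $u-1$ vanish on those queries, so (A.3) holds in layer $u$.

It remains to specify the inputs when $l=u$. Let $k_r\in\{0,\dots,P-1\}$ be the number of the word $c(l,r,a,t)$. Define
$$Y(l,a,t)=\sum_{r=1}^{L-l}2k_r(2P)^{-r}\in[0,1),\qquad Y(l,a,0)=0 .$$
If $j=j(t')$ under the injection for $(l,a)$, give memory node $j$ the input
$$\Omega\big(t-t'+\tfrac12\big)+Y(l,a,t')-Y(l,a,t'-1)+\mathbb 1\{r=0\}\lambda^{s_j}v_j(g)_i .\tag{A.4}$$
If $j$ is unassigned, give it the input
$$\Omega\big(t-J-\tfrac12\big)+\mathbb 1\{r=0\}\lambda^{s_j}v_j(g)_i,$$
which is negative. In both cases, $\Omega t$ and the last term form the same control signal. For fixed $l$ and $j$, the rest is a function of $a$. So these inputs are admissible.

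The terms of (A.4) after the first total less than $\Omega/2$ in absolute value. Hence $j(t')$ is active exactly when $t'\le t$. The differences of $Y$ telescope, and by (A.2) the memory nodes of layer $l$ sum to
$$\frac{\Omega t^2}2+Y(l,a,t)+\mathbb 1\{r=0\}\Big(S(l,a,e,i)+\sum_{s'=1}^s\lambda^{s'}c(l,0,a,Ke+s')_i\Big),\tag{A.5}$$
where
$$S(l,a,e,i)=\sum_{t'\le Ke}\lambda^{s_{j(t')}}\,v_{j(t')}(\lfloor e/\Gamma\rfloor)_i .$$
Note that $|S|\le\Omega/8$ and that $S$ does not depend on $s$.

We cancel $\Omega t^2/2$ and $S$ by further nodes in the same layer. For the first, use
$$t^2=K(e+s)^2+(K^2-K)e^2+(1-K)s^2 .$$
For integers $0\le w\le V$ we have $w^2=2\sum_{k=1}^V(w-k+\frac12)_+$. So $2(E+K)$ nodes, with control signals as inputs, compute $t^2$.

For the second, use the control signal $\mu$ that equals $(i-1)E+e$ if $r=0$ and $-1$ otherwise. Write $S_\mu(a)=S(l,a,e,i)$ for $\mu\ge0$, and $S_{-1}=0$. For $0\le k<Emb$,
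$$\Big(\Omega(\mu-k+\tfrac12)+S_k(a)-S_{k-1}(a)\Big)_+-\Big(\Omega(\mu-k+\tfrac12)\Big)_+=\big(S_k(a)-S_{k-1}(a)\big)\mathbb 1\{\mu\ge k\}.$$
Summing over $k$ gives $\mathbb 1\{r=0\}S$, using $2Emb\le\delta H/2$ nodes.

Subtracting these corrections from (A.5), we obtain a linear function of layer $u$ equal to
$$Z_u=\mathbb 1\{l=u\}\Big(Y(l,a,t)+\mathbb 1\{r=0\}\sum_{s'=1}^s\lambda^{s'}c(l,0,a,Ke+s')_i\Big).\tag{A.6}$$

*Step 5: decoding.* This step is bit extraction. Put $z_1=0$ and
$$z_u=G_{u,\kappa}(z_{u-1})+Z_u\quad(2\le u\le L),\qquad F=z_L .$$
The map $G_{u,\kappa}$ is the identity unless $l<u\le l+r$. In that range, define it on each interval $[k/P,(k+\frac12)/P]$, $0\le k<P$, by
$$G_{u,\kappa}(z)=\begin{cases}2Pz-2k&\text{if }u<l+r,\\ \lambda^s\times(\text{coordinate $i$ of word number }k)&\text{if }u=l+r .\end{cases}$$
Interpolate linearly between these intervals, and extend by constants.

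If $r\ge1$, then $z_l=Y(l,a,t)$. The next $r-1$ layers each delete one leading digit, and layer $l+r$ decodes $k_r$. Thus $F=\lambda^sc(l,r,a,t)_i$ exactly. If $r=0$, then $F=Z_l$, and (A.6) gives
$$|\lambda^{-s}F-c(l,0,a,t)_i|\le\beta\lambda^{-s}\sum_{s'=0}^{s-1}\lambda^{s'}\le\frac\beta{\lambda-1}\le\delta .$$
This proves (A.1).

To implement the recursion, note that $|z_u|\le\Omega$ at every query. The map
$$z+3\Omega\kappa\longmapsto G_{u,\kappa}(z),\qquad|z|\le\Omega,\quad0\le\kappa<T,$$
extends to a continuous piecewise linear function of one variable. It has $O(PT)=o(H)$ kinks and polynomial slopes. Since $z_{u-1}+3\Omega\kappa$ is affine in layer $u-1$, this map costs $o(H)$ nodes in layer $u$.

*Step 6: size.* Each layer has at most
$$J+2Emb+2(E+K)+o(H)\le(1-\delta/3)H$$
nodes for large $H$. All weights are polynomial, with an exponent independent of $L$ and of the stored words.

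*Step 7: removing the factor $\lambda^s$.* For $x_2>0$, define
$$f(\boldsymbol x)=H^2x_2\,F\Big(\frac{x_1-1/2}{x_2},\frac1{x_2}\Big).$$
By positive homogeneity, $f$ is computed by a network of the same depth. Indeed, replace each first-layer input $\gamma_0+\gamma_1p_1+\gamma_2p_2$ by $\gamma_0x_2+\gamma_1(x_1-\frac12)+\gamma_2$. Carry $x_2$ in one extra node per layer, and multiply every later bias by $x_2$. This multiplies the value of every node by $x_2$. Finally, multiply the output by $H^2$.

Place the query at
$$\boldsymbol x=\big(\tfrac12+p_1/p_2,\ 1/p_2,\ 0,\dots,0\big).$$
These points are distinct and lie in the unit cube for large $H$. At such a point,
$$f(\boldsymbol x)=H^2F(p_1,p_2)/p_2=(1+o(1))\lambda^{-s}F(p_1,p_2).$$
The lemma follows from (A.1). □

**Proof of Theorem 4.1.1.** If $n$ points are pseudo-shattered, Lemma 4.1.1 gives $n\ln2\le\mathcal C+o(\mathcal C+n)$. Conversely, Lemma 4.1.2 with $\mathcal B=\{-1,1\}$ shatters at least $(1-5\delta)\mathcal C/\ln2$ points, for every small $\delta$. The VC dimension is at most the pseudodimension, so both are asymptotic to $\mathcal C/\ln2$. □

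**Proof of Theorem 4.2.1.** By universal approximation, there are networks $g_n$ of width at most $\lfloor\sqrt H\rfloor$ and weight bound $M/2$ with $\|g_n-f_0\|_\infty\to0$. To give them depth $L$, start from one hidden layer and carry the positive and negative parts of the output. Hence, with or without clipping,
$$\mathbb Q_n(\hat f_n)\le\sigma^2+o_{\mathbb P}(1).\tag{A.7}$$
Put $H'=H-\lfloor\sqrt H\rfloor$, so that $\mathcal C(H',L)\sim\mathcal C$. Placing networks side by side shows that the unclipped estimator also satisfies
$$\mathbb Q_n(\hat f_n)\le\inf_{h\in\mathcal F(H',L,M/2)}\rho_n(\epsilon-h)^2+o_{\mathbb P}(1).\tag{A.8}$$

*Part (i).* We first show that, for each fixed $\tau>0$,
$$\inf_{f\in\mathcal F_n}\rho_n\big(\epsilon-\tau(f-f_0)\big)^2\ge D(R)-o_{\mathbb P}(1).\tag{A.9}$$
We may assume $R<\infty$. Let $\pi$ truncate a real number to $[-U,U]$ and round it up to a multiple of $\eta>0$. Then $|\pi(z)-\pi(z')|\le|z-z'|+\eta$.

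The vector $(\pi(\tau(f-f_0)(\boldsymbol x_i)))_i$ is determined by comparing each $f(\boldsymbol x_i)$ with a fixed number of thresholds. By Lemma 4.1.1 it ranges over a nonrandom set of size at most $\exp\{n(R+o(1))\}$. This remains true after clipping, since a comparison for the clipped function is either constant or the same comparison for $f$. Remark 3.1(b) gives
$$\inf_f\rho_n\big(\epsilon-\tau(f-f_0)\big)\ge D_{\pi(\epsilon_1)}(R)^{1/2}-\eta-o_{\mathbb P}(1).$$
By the data processing and triangle inequalities,
$$D_{\pi(\epsilon_1)}(R)^{1/2}\ge D(R)^{1/2}-\big(\mathbb E(\epsilon_1-\pi(\epsilon_1))^2\big)^{1/2}.$$
Letting $U\to\infty$ and $\eta\to0$ proves (A.9). Taking $\tau=1$ gives the first assertion.

For any $f$,
$$\rho_n\big(\epsilon-\tau(f-f_0)\big)^2=(1-\tau)\rho_n(\epsilon)^2+\tau\mathbb Q_n(f)-\tau(1-\tau)\rho_n(f-f_0)^2 .$$
Together with (A.9), this yields
$$\tau(1-\tau)\rho_n(\hat f_n-f_0)^2\le(1-\tau)\sigma^2+\tau\mathbb Q_n(\hat f_n)-D(R)+o_{\mathbb P}(1).\tag{A.10}$$
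The second assertion follows from $\tau=\frac12$ and (A.7).

Moreover, suppose that $\mathbb Q_n(\hat f_n)\to D(R)$ in probability. Divide (A.10) by $\tau(1-\tau)$. Up to $o_{\mathbb P}(1)$, the number $(\sigma^2-D(R))/\tau$ bounds $\rho_n(\hat f_n-f_0)^2$ from above when $\tau<1$, and from below when $\tau>1$. Letting $\tau\to1$ shows that the first limit in (4.1) implies the second.

*Part (ii).* For $R=0$, any design works by part (i) and (A.7). Otherwise fix $0<R_0<R_1<R_2<R$, and take $\delta\le1/10$ with $(1-5\delta)R>R_2$. By Remark 3.1(a), there are $b$ and a nonrandom $\mathcal B\subset\mathbb R^b$ with
$$2\le q\le\exp(bR_2),\qquad\mathbb E\min_{c\in\mathcal B}\rho_b(\epsilon-c)^2\le D(R_0)+\delta .$$

Apply Lemma 4.1.2 with width $H'$. It provides $Nb\ge n$ points for large $n$. Take the first $n$ of them, in block order, as the design. On each complete block, store the element of $\mathcal B$ nearest to the errors. The last incomplete block contributes $o_{\mathbb P}(1)$. By the law of large numbers, the resulting network $h$ satisfies
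$$\rho_n(\epsilon-h)\le(D(R_0)+\delta)^{1/2}+2\delta+o_{\mathbb P}(1).$$
Its weight bound is a fixed power of $H$, which is eventually below $M/2$.

Now let $R_0\uparrow R$ and $\delta\downarrow0$ sufficiently slowly with $n$. By continuity of $D$, this gives designs on which the infimum in (A.8) is at most $D(R)+o_{\mathbb P}(1)$. They do not depend on $f_0$. Part (i) and the observation at the end of its proof give (4.1).

*Part (iii).* By (A.7), we may assume $R'>0$. Then $n\le H^3$ for large $n$. Fix $0<R_0<R_1<R'$ and $\delta\le1/10$ with $(1-5\delta)R'>R_1$.

For a large integer $B$, divide the range of the first coordinate into $N_0=\lceil n/B\rceil$ equal blocks. Divide each block into $b=B^3$ equal cells. A vector in $\mathbb R^b$ assigns a value to each cell of a block. The *loss* of a block is the smallest sum of squared differences between its errors and the assigned values, over vectors in a codebook $\mathcal B\subset\mathbb R^b$.

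As $n\to\infty$, the number $\nu$ of points in a block tends in law to a Poisson variable with mean $B$. Given $\nu$, their cells are independent and uniform. In this limiting model, the event that $|\nu-B|\le B^{2/3}$ and no two points share a cell has probability tending to one as $B\to\infty$.

Apply Remark 3.1(a) with rates $R_0$ and $(R_0+R_1)/2$. Let $\mathcal B$ consist of zero and $\lceil\exp(BR_1)\rceil$ draws from $\Pi^{\otimes b}$. On the event just described, its restriction to the occupied cells is a random code of length $\nu$. For large $B$, its expected loss is at most $\nu(D(R_0)+\delta)$. Outside that event, the zero vector has expected loss $\nu\sigma^2$. Since $\nu/B$ is bounded in $L^2$, we can fix $B$ and a realization of $\mathcal B$ such that the expected loss is at most $B(D(R_0)+2\delta)$ and
$$B^{-1}\ln q<(1-5\delta)R'.$$
If $q=1$, add an arbitrary second vector.

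The block losses are exchangeable and asymptotically pairwise independent. They are uniformly integrable, being bounded by the sums of squared errors in their blocks. Truncation and Chebyshev's inequality therefore show that their total is at most $n(D(R_0)+2\delta+o_{\mathbb P}(1))$.

It remains to realize the optimal vectors by a network. Use Steps 1–6 in the proof of Lemma 4.1.2, with width $H'$ and depth $L-5$. For large $n$, they store $N\ge N_0$ vectors. Order the queries lexicographically in $(l,r,a,e,s,i)$, and assign the $k$th cell to the $k$th query. Each block then corresponds to one stored vector.

Write $a-1=E'a'+a''$ with $0\le a'<K$ and $0\le a''<E'$. The cell number has four mixed-radix digits,
$$(l,r,a'),\qquad a'',\qquad e,\qquad(s,i),$$
each taking $o(H)$ values. With probability $1-O(1/n)$, every design point is at distance at least $n^{-3}$ from all cell boundaries. On this event, a step at a cell boundary is computed exactly on the design by two ReLU nodes with polynomial weights. One layer of width $o(H)$ therefore computes any function of the leading digit, together with the remainder.

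Each of $p_1$, $p_2$ and $s$ is a sum of functions of single digits, so four layers compute them. The next $L-5$ layers compute $F$ and carry $s$. The last layer computes
$$F+3\Omega s\longmapsto\lambda^{-s}F,$$
which needs $O(K)$ nodes because $|F|\le\Omega$. All weights are polynomial. By (A.1), the resulting network $h$ satisfies
$$\rho_n(\epsilon-h)\le(D(R_0)+2\delta)^{1/2}+\delta+o_{\mathbb P}(1).$$

Use (A.8), and let $\delta\downarrow0$ and $R_0\uparrow R'$. This proves the stated bound. If $L\to\infty$, then $R'=R$. The bound (A.9) is uniform over designs, so it holds conditionally on the random design. Hence (4.1) follows as before. □

**Proof of Theorem 4.3.1.** Part (i) is Theorem 4.2.1(i) with $R=0$.

For part (ii), pass to a subsequence on which $\mathcal C/n$ is bounded away from zero. Apply Lemma 4.1.2 with width $H'$, $\mathcal B=\{-1,0,1\}$ and $\delta=1/10$. Its exponent $A$ is absolute, and we set $A_0=A+1$. There is $c>0$ with $n':=\min(n,N-1)\ge cn$.

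Use the first $n'$ points of the lemma as design points, and put any remaining design points at its $N$th point. Store $\operatorname{sign}\epsilon_i$ at the first $n'$ points and zero at the $N$th. Then subtract from the network its value at the $N$th point. The result $h$ belongs to $\mathcal F(H',L,M/2)$ for large $n$, and satisfies
$$\epsilon_ih(\boldsymbol x_i)\ge|\epsilon_i|/2\ \ (i\le n'),\qquad h(\boldsymbol x_i)=0\ \ (i>n'),\qquad\max_i|h(\boldsymbol x_i)|\le2 .$$
Consequently, for $0<\tau\le1$,
$$\rho_n(\epsilon-\tau h)^2\le\sigma^2-c\tau\,\mathbb E|\epsilon_1|+4\tau^2+o_{\mathbb P}(1).$$

Fix $\tau$ so small that $c':=c\tau\,\mathbb E|\epsilon_1|-4\tau^2>0$. In the clipped case, also take $\tau$ small enough that clipping does not change $g_n+\tau h$ on the design for large $n$, where $g_n$ is as in the preceding proof. Comparing $\hat f_n$ with this network gives $\mathbb Q_n(\hat f_n)\le\sigma^2-c'+o_{\mathbb P}(1)$. Along the subsequence,
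$$\rho_n(\hat f_n-f_0)\ge\rho_n(\epsilon)-\mathbb Q_n(\hat f_n)^{1/2}\ge\sigma-\sqrt{\sigma^2-c'}-o_{\mathbb P}(1),$$
so $\hat f_n$ is inconsistent. □
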